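# The optimal data cost of Gaussian variational inference in regular parametric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian variational inference replaces posterior integration with an optimization problem that is generally nonconvex. Xu and Campbell showed that, in regular well-specified models with a globally Lipschitz smooth log posterior, a warm-started stochastic gradient method finds the global optimum with probability tending to one as the sample size $n$ grows. Their squared error after $k$ passes over the data is $O(k^{-\rho})$ for $\rho<1/2$, with a constant that may depend on $n$.

We determine the optimal joint dependence on $n$ and $k$ in fixed dimension $d$. We consider regular, possibly misspecified models whose posterior concentrates exponentially at a point that is unique up to finitely many symmetries. The log-likelihood has $s\ge2$ derivatives, and the last one has a square-integrable local envelope and obeys a weak growth condition. From a cold start, our algorithm attains squared error $O(n^{1-s}k^{-1-2s/d})$ on the scale of the posterior, for all $k$ above a constant depending only on $d$ and $s$. No algorithm improves this rate over the class. Algorithms that evaluate all observations at a common parameter value lose a factor of $n$ in the worst misspecified case, and need order $\log\log n$ passes even in some well-specified models.

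## 1 Introduction

Bayesian posteriors can rarely be computed exactly, and for large data sets they are often approximated by the Gaussian closest in Kullback–Leibler (KL) divergence. The statistical accuracy of this Gaussian is well understood in regular models (Wang and Blei, 2019; Katsevich and Rigollet, 2024). Computing it is harder. The objective is nonconvex, it involves an intractable expectation, and each evaluation of the log posterior touches all $n$ observations.

Xu and Campbell (2022) used large-sample theory to deal with the nonconvexity. Their main theorem states that consistent stochastic variational inference (CSVI) converges to the global optimum at squared-error rate $k^{-\rho}$, $\rho<1/2$, with probability tending to one as $n\to\infty$. It requires an identifiable and well-specified model, a uniform bound on the Hessian of the scaled log posterior, and a starting point near the mode of a smoothed posterior. The cost of finding that point is not bounded, and the rate carries no uniformity in $n$.

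Later rates mostly concern strongly log-concave targets. Stochastic gradient methods reach error $1/k$, up to logarithms, in several geometries (Lambert et al., 2022; Domke et al., 2023; Kim et al., 2026; Lai and Chen, 2026). Randomized quasi-Monte Carlo improves the dependence on the number of samples for suitable integrands (Buchholz et al., 2018; Liu and Owen, 2021). Park et al. (2026) prove a query lower bound in terms of the condition number, and analyze variance reduction when the Hessian is Lipschitz. If the curvature and that Lipschitz constant are of order $n$, their error is of order $1/(nk)$ up to logarithms. For the related problem of normalizing a posterior with known mode, Bilodeau et al. (2024) give rates in $n$ for adaptive quadrature.

In this work we count evaluations of single log-likelihood terms, and find the optimal error as a function of both $n$ and $k$. Throughout, $d$ is fixed and the regularity and growth conditions of Section 4.1 hold with $s$ derivatives.

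* With a square-integrable envelope for the $s$th derivative, we obtain error $n^{1-s}k^{-1-2s/d}$ from a cold start (Theorem 1). A bounded number of passes therefore gives error $1/n$ when $s=2$ and $1/n^2$ when $s=3$. Log-concavity, global Lipschitz smoothness and correct specification are not needed. A version of the result covers the models treated by Xu and Campbell (Corollary 1).
* This rate is optimal among all adaptive randomized algorithms, including minibatch methods (Theorem 2).
* Algorithms that treat the log posterior as a single black box cannot attain it over this class (Theorem 3).

The exponent of $k$ is the classical one for randomized integration (Bakhvalov, 1959). Our contribution is the sharp dependence on $n$, obtained for the global optimum with the cost of initialization included.

Several ingredients are borrowed. The plan of locating a convex basin and optimizing inside it is due to Xu and Campbell. Our initialization combines Le Cam's one-step estimator (van der Vaart, 1998, Section 5.7) with growing subsamples (Mokhtari et al., 2016). We use cubature of the type of Bakhvalov (1959) and Haber (1969), polynomial control variates (Geffner and Domke, 2020), independent noise for each observation (Kingma et al., 2015), and second-order optimization of a sampled objective (Giordano et al., 2024). The lower bounds adapt Bakhvalov's random bumps and the nested constructions of oracle complexity (Nemirovski and Yudin, 1983).

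## 2 Gaussian variational inference and its cost

Given a prior density $\pi_0$ on $\mathbb R^d$, a model $p_\theta$ and observations $X_1,\dots,X_n$, write
$$\ell_0=-\log\pi_0,\qquad \ell_i(\theta)=-\log p_\theta(X_i),\qquad f_n=\frac1n\sum_{i=0}^n\ell_i .$$
The posterior $\Pi_n$ has density $\pi_n\propto e^{-nf_n}$. Let $\Lambda$ be the set of pairs $(\mu,L)$ with $\mu\in\mathbb R^d$ and $L$ lower triangular with positive diagonal, equipped with the Euclidean norm. Gaussian variational inference is the problem
$$\min_{(\mu,L)\in\Lambda}\ \mathrm{KL}\big(\mathcal N(\mu,n^{-1}LL^T)\,\big\|\,\Pi_n\big).\tag{1}$$

An *evaluation* returns $\ell_i(\theta)$ for one $i\ge1$ and one $\theta$. The prior is known, and arithmetic is exact. A *pass* consists of $n$ evaluations. Let $(\mu_{k,n},L_{k,n})$ be the output of an algorithm after at most $k$ passes. Its error is
$$\Delta_{k,n}=\inf_{(\mu^\star,L^\star)}\ \big\{n\|\mu_{k,n}-\mu^\star\|^2+\|L_{k,n}-L^\star\|_F^2\big\},$$
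where the infimum runs over global minimizers of (1). This dominates the error of Xu and Campbell, which lacks the factor $n$.

We write $\mathbb P_n$ and $\mathbb E_n$ for probability and expectation over the algorithm's randomness, given the data. "With high probability" (whp) means with probability tending to one over the data.

**Definition 1** (Xu and Campbell, 2022). An algorithm *asymptotically solves* (1) *at rate* $t_k$ if, whp, $\Delta_{k,n}=O_{\mathbb P_n}(t_k)$ as $k\to\infty$.

## 3 Observation-wise cubature variational inference

This section describes our algorithm, observation-wise cubature variational inference (OCVI), and states the main results. Informally, on the scale of the posterior each $\ell_i$ is within $O(n^{-s/2})$ of a polynomial, and polynomials can be integrated exactly. If the $n$ remainders are integrated at shared nodes, their errors can add up to $n\cdot n^{-s/2}$. With independent unbiased rules, they add up to only $\sqrt n\cdot n^{-s/2}$. The assumptions and supporting theory are in Section 4, and all proofs are in Appendix A.

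### 3.1 Initialization

Fix a dense sequence $(x_j)$ in $\mathbb R^d$ with $\|x_j\|\le j$. Define the finite differences $D_af(\theta)=n\{f(\theta+e_a/n)-f(\theta)\}$ and $Df=(D_af)_{a=1}^d$.

**Algorithm 1 (Initialization).**

1. Set $T=\lfloor\frac12\log_2n\rfloor$ and $m_t=\lceil2^{t-T}n\rceil$ for $0\le t\le T$.
2. Let $\theta^{(0)}$ minimize $f_{m_0}$ over $x_1,\dots,x_{\lceil\log n\rceil}$.
3. Set $\hat H=(D_aD_bf_{m_0}(\theta^{(0)}))_{a,b}$. If $\hat H$ is not positive definite, replace it by $I$.
4. For $t=1,\dots,T$, set $\theta^{(t)}=\theta^{(t-1)}-\hat H^{-1}Df_{m_t}(\theta^{(t-1)})$.
5. Return $\hat\theta=\theta^{(T)}$ and $\hat H$.

Since $\sqrt n\le m_0\le2\sqrt n+1$ and $\sum_{t\ge1}m_t\le2n+T$, the number of passes used is bounded by a constant depending only on $d$.

### 3.2 The surrogate objective

Change variables by $\theta=\hat\theta+z/\sqrt n$ and $\mu=\hat\theta+\nu/\sqrt n$. For $\lambda=(\nu,L)\in\Lambda$, let $q_\lambda$ be the density of $\mathcal N(\nu,LL^T)$. Up to an additive constant, the objective in (1) is
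$$\Phi(\lambda)=-\log\det L+\int Vq_\lambda,\qquad V=\sum_{i=0}^nv_i,\qquad v_i(z)=\ell_i(\hat\theta+z/\sqrt n)-\ell_i(\hat\theta).$$

The $J=\binom{d+s}{d}$ points $(\alpha+\mathbf 1)/(s+2)$, indexed by multi-indices $|\alpha|\le s$, lie in $(0,1)^d$. Values at these points determine a unique polynomial of degree at most $s$. Let $\mathcal I$ be this interpolation operator, and let $\mathcal I_Q$ be its translated and scaled copy on a cube $Q$.

For $g:\mathbb R^d\to\mathbb R$ and $t\in(0,1)^d$, put
$$\tilde g(t)=g(z(t))\prod_{a=1}^d\frac1{t_a(1-t_a)},\qquad z_a(t)=\log\frac{t_a}{1-t_a},$$
so that $\int\tilde g=\int g$. Split $(0,1)^d$ into $M^d$ equal cubes $Q$, draw independent uniform points $U_Q\in Q$, and set
$$\mathcal A_M(g)=\sum_Q\Big\{\int_Q\mathcal I_Q\tilde g+M^{-d}(\tilde g-\mathcal I_Q\tilde g)(U_Q)\Big\}.$$
This is an unbiased estimate of $\int g$. It is a linear combination of $(J+1)M^d$ values of $g$, with nodes and weights that do not depend on $g$.

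Let $h_i=\mathcal Iv_i$, and let $\mathcal A_{M,0},\dots,\mathcal A_{M,n}$ be **independent** copies of $\mathcal A_M$. The surrogate objective is
$$\hat\Phi_M(\lambda)=-\log\det L+\sum_{i=0}^n\Big\{\int h_iq_\lambda+\mathcal A_{M,i}\big((v_i-h_i)q_\lambda\big)\Big\}.\tag{2}$$
The integrals in (2) are Gaussian moments. After $(J+1)M^d$ passes, $\hat\Phi_M$ is therefore an explicit function of $\lambda$.

**Algorithm 2 (OCVI).** Run Algorithm 1 and compute the $h_i$. Let $\lambda^0=(0,L^0)$, where $L^0$ is the Cholesky factor of $\hat H^{-1}$. For $M=1,2,4,\dots$:

1. Form $\hat\Phi_M$.
2. Take $\lceil\log_2\{(d+s)\log_2(nM)\}\rceil$ Newton steps on $\hat\Phi_M$ from $\lambda^0$, and call the result $\hat\lambda_M=(\nu,L)$. If a step is undefined or leaves the ball of radius $\frac14\min_aL^0_{aa}$ about $\lambda^0$, set $\hat\lambda_M=\lambda^0$.
3. Update the current output to $(\hat\theta+\nu/\sqrt n,\,L)$.

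OCVI uses function values only and needs no constants of the model. Its first $k$ passes involve $O(nk\log\log(nk))$ arithmetic operations.

### 3.3 Convergence

Let $S_i=\sup_{\theta\in U}\|\nabla^s\ell_i(\theta)\|$, where $U$ is the ball in Assumption 1 below. Put $\bar S_n=1+n^{-1}\sum_{i=1}^nS_i^2$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold with $s\ge2$. There are a constant $k_0$ depending only on $d$ and $s$, and a constant $C$ independent of $n$ and $k$, such that whp OCVI satisfies
$$\mathbb E_n\Delta_{k,n}\le C\,\bar S_n\,n^{1-s}\,k^{-1-2s/d}\qquad\text{for all }k\ge k_0 .$$
The same bound holds for the expected excess of the objective in (1) over its global minimum. If $\mathbb ES_1^2<\infty$, the factor $\bar S_n$ can be omitted.

By the *setting of Xu and Campbell* we mean their Regularity Conditions and Asymptotic Smoothness assumption, together with the existence of uniformly consistent tests of $\theta_0$ against $\{\|\theta-\theta_0\|\ge\delta\}$ for every $\delta>0$. They treat these tests as a consequence of their conditions and use them in their proofs. We list the tests separately because the parameter space is not compact.

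**Corollary 1.** In the setting of Xu and Campbell, there are random variables $\xi_n\to0$ in probability such that whp OCVI with $s=2$ satisfies $\mathbb E_n\Delta_{k,n}\le\xi_nk^{-1-4/d}$ for all $k\ge k_0$. In particular, the error after $k_0$ passes from a cold start tends to zero in probability, and OCVI asymptotically solves (1) at rate $k^{-1-4/d}$.

### 3.4 Optimality

In the lower bounds, an algorithm may be randomized and adaptive, may read all the data, and has unlimited computation. It learns about the model only through evaluations, but each evaluation also returns all derivatives up to order $s$. Probabilities are over the data and the algorithm.

Call a model and data distribution *benign* if Assumptions 1 and 2 hold with the trivial group, $\mathbb ES_1^2<\infty$, and whp $\frac12I\preceq\nabla^2f_n\preceq\frac32I$ everywhere. The well-specified benign models constructed below also belong to the setting of Xu and Campbell.

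**Theorem 2.** Fix $d\ge1$, $s\ge2$ and any algorithm.

(a) For any integers $k_n\ge1$ and any $\delta_n\to0$, there is a well-specified benign model with
$$\limsup_{n\to\infty}\ \Pr\big(\Delta_{k_n,n}\ge\delta_n\,n^{1-s}k_n^{-1-2s/d}\big)\ge\tfrac12 .$$

(b) If $t_k>0$ and $\liminf_kt_kk^{1+2s/d}=0$, there is a well-specified benign model for which the algorithm does not asymptotically solve (1) at rate $t_k$.

Call an algorithm *full-batch* if each pass evaluates all $n$ terms at one common $\theta$. This includes every method that sees only the unnormalized log posterior and its derivatives. In particular, one iteration of CSVI is one full-batch pass.

**Theorem 3.** Fix $d\ge1$, $s\ge2$ and any full-batch algorithm.

(a) For any integers $k_n\ge1$ and any $\delta_n\to0$, there is a misspecified benign model with
$$\limsup_{n\to\infty}\ \Pr\big(\Delta_{k_n,n}\ge\delta_n\,n^{2-s}k_n^{-1-2s/d}\big)\ge\tfrac12 .$$

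(b) If $k_n\le\log\log n/(2\log(s+2))$ for all large $n$, there is a well-specified benign model with $\limsup_n\Pr(\Delta_{k_n,n}\ge\sqrt n)\ge\frac12$.

## 4 Computational asymptotic theory

### 4.1 Statistical model and assumptions

The observations are i.i.d. from a distribution that need not belong to the model. Derivative tensors carry the Euclidean norm, and $B(\theta,r)$ denotes a closed ball.

**Assumption 1 (Regularity).** There are a point $\theta_0$, a closed ball $U$ centred at $\theta_0$, and a finite group $\mathcal G$ of orthogonal matrices such that the following hold, with $\Theta_0=\mathcal G\theta_0$.

1. The densities $\pi_0(\theta)$ and $p_\theta(x)$ are positive, $s$ times continuously differentiable in $\theta$, and invariant under the action of $\mathcal G$ on $\theta$.
2. We have $\mathbb E\nabla\ell_1(\theta_0)=0$, $\mathbb E\|\nabla\ell_1(\theta_0)\|^2<\infty$, $\mathbb E\sup_U\|\nabla^2\ell_1\|<\infty$, and $H:=\mathbb E\nabla^2\ell_1(\theta_0)\succ0$.
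3. For each $\delta>0$ there is $c>0$ such that whp the posterior is proper and $\Pi_n\{\theta:\operatorname{dist}(\theta,\Theta_0)\ge\delta\}\le e^{-cn}$.

The group is trivial in identifiable models. It is included to allow label switching.

**Assumption 2 (Growth).** Whp, for all $\theta\in\mathbb R^d$,
$$\max_{0\le i\le n}\|\nabla^s\ell_i(\theta)\|\le\exp\{\sqrt n\,(1+\|\theta\|^2)\}.$$

For example, consider the normal model with unknown mean and log standard deviation, a Gaussian prior, and data of finite variance. The Hessian of $f_n$ is unbounded. Assumption 2 nevertheless holds for every $s$, because $\|\nabla^s\ell_i(\theta)\|\le C(1+X_i^2)e^{C\|\theta\|}$.

**Proposition 1.**

(a) Suppose Assumption 1.1 holds and, for some constant $\ell$, whp $\sup_\theta\|\nabla^sf_n(\theta)\|\le\ell$. Then Assumption 2 holds.

(b) In the setting of Xu and Campbell, Assumptions 1 and 2 hold with $s=2$ and trivial $\mathcal G$.

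Xu and Campbell conjectured that their Hessian bound could be replaced by a bound on a higher derivative. Part (a) shows that such a replacement is possible for OCVI.

### 4.2 Consistency of the initialization

Assumptions 1 and 2 are in force for the rest of this section. By symmetry, Assumption 1 holds at each of the finitely many points of $\Theta_0$, with the same $S_i$. We argue separately on the event that a given one of these points is nearest to $\theta^{(0)}$, and we call that point $\theta_0$.

**Lemma 1.** Algorithm 1 satisfies $\hat H=H+o_P(1)$, $\hat\theta=\theta_0+O_P(n^{-1/2})$ and $\nabla f_n(\hat\theta)=o_P(n^{-1/2})$.

Around $\hat\theta$, the sum $V$ is nearly quadratic and each summand is nearly polynomial. Put $V_\infty(z)=\frac12z^THz$.

**Lemma 2.** For every $b>0$:

(a) $\sup_ze^{-b\|z\|^2}|V(z)-V_\infty(z)|\to0$ in probability;

(b) whp, $\|\nabla^sv_i(z)\|\le n^{-s/2}(1+S_i)e^{b\|z\|^2}$ for all $z$ and all $0\le i\le n$.

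### 4.3 Global optimum consistency

The limiting objective is
$$\Phi_\infty(\nu,L)=-\log\det L+\tfrac12\nu^TH\nu+\tfrac12\operatorname{tr}(L^THL).$$
It is $\kappa$-strongly convex, where $\kappa$ is the smallest eigenvalue of $H$. Its minimizer is $\lambda_\infty=(0,L_\infty)$, where $L_\infty L_\infty^T=H^{-1}$. Let $K\subset\Lambda$ be the closed ball about $\lambda_\infty$ of radius $\frac12\min_a(L_\infty)_{aa}$.

**Lemma 3.** We have $\|\Phi-\Phi_\infty\|_{C^3(K)}\to0$ in probability. Whp, $\Phi$ has a unique minimizer $\lambda^\star$ on $K$, which is interior to $K$. Whp, the global minimizers of (1) are exactly the images under $\mathcal G$ of the Gaussian corresponding to $\lambda^\star$.

### 4.4 Accuracy of the surrogate

**Lemma 4.** There is a constant $C$ such that whp, for all $M\ge1$,
$$\mathbb E_n\|\hat\Phi_M-\Phi\|_{C^3(K)}^2\le C\,\bar S_n\,n^{1-s}M^{-d-2s}.$$

## 5 Conclusion

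For the regular models considered here, with a square-integrable envelope for the $s$th derivative, the optimal error of Gaussian variational inference after $k\ge k_0$ passes is of order $n^{1-s}k^{-1-2s/d}$. It can be attained without a warm start. Attaining it over the whole class requires evaluating different observations at different parameter values.

The results have two main limitations. The dimension is fixed: the constant $C$, and the sample size at which the guarantees take effect, may grow exponentially or faster in $d$. Also, the upper bound concerns a new algorithm and gives no better rate for CSVI itself. Natural next questions are whether the factor $n^{1-s}$ can be combined with polynomial dependence on $d$ given a warm start, and what replaces it when $H$ is singular.

## References

* Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. Translation: *J. Complexity* 31 (2015), 502–516.
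* Bilodeau, B., Stringer, A., Tang, Y. (2024). Stochastic convergence rates and applications of adaptive quadrature in Bayesian inference. arXiv:2102.06801.
* Buchholz, A., Wenzel, F., Mandt, S. (2018). Quasi-Monte Carlo variational inference. arXiv:1807.01604.
* Domke, J., Garrigos, G., Gower, R. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.
* Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 898–902.
* Geffner, T., Domke, J. (2020). Approximation based variance reduction for reparameterization gradients. *NeurIPS*.
* Giordano, R., Ingram, M., Broderick, T. (2024). Black box variational inference with a deterministic objective. arXiv:2304.05527.
* Haber, S. (1969). Stochastic quadrature formulas. *Math. Comp.* 23, 751–764.
* Katsevich, A., Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. arXiv:2301.02168.
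* Kim, K., Fu, Q., Ma, Y.-A., Gardner, J. R., Campbell, T. (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718.
* Kingma, D. P., Salimans, T., Welling, M. (2015). Variational dropout and the local reparameterization trick. *NeurIPS*.
* Lai, Z., Chen, Y. (2026). Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109.
* Lambert, M., Chewi, S., Bach, F., Bonnabel, S., Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.
* Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
* Liu, S., Owen, A. B. (2021). Quasi-Monte Carlo quasi-Newton for variational Bayes. arXiv:2104.02865.
* Mokhtari, A., Daneshmand, H., Lucchi, A., Hofmann, T., Ribeiro, A. (2016). Adaptive Newton method for empirical risk minimization to statistical accuracy. *NeurIPS*.
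* Nemirovski, A. S., Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
* Park, J. R., Jang, U., Chen, Y. (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
* Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.
* van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
* Wang, Y., Blei, D. M. (2019). Frequentist consistency of variational Bayes. arXiv:1705.03439.
* Xu, Z., Campbell, T. (2022). The computational asymptotics of Gaussian variational inference and the Laplace approximation. *Statistics and Computing* 32. arXiv:2104.05886.

## A Proofs

Constants $c,C>0$ may change from line to line and never depend on $n$, $k$ or $M$.

### A.1 Preliminary bounds

Assume conditions 1 and 2 of Assumption 1. By dominated convergence, $\mathbb E\sup_{B(\theta_0,r)}\|\nabla^2\ell_1-\nabla^2\ell_1(\theta_0)\|\to0$ as $r\to0$. The strong law of large numbers then gives, for each $\eta>0$, a ball $B(\theta_0,r)\subset U$ such that whp
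$$\sup_{m\ge\sqrt n}\ \sup_{B(\theta_0,r)}\|\nabla^2f_m-H\|\le\eta .\tag{3}$$
Also $\mathbb E\|\nabla f_m(\theta_0)\|\le Cm^{-1/2}$. Hence, for all small $r$,
$$\sup_{B(\theta_0,r)}|f_n-f_n(\theta_0)|\le Cr^2+o_P(1).\tag{4}$$

If Assumption 2 also holds, then whp
$$\|\nabla^2f_n(\theta)\|\le\exp\{C\sqrt n(1+\|\theta\|^2)\}\quad\text{for all }\theta.\tag{5}$$
This is immediate for $s=2$. For $s>2$, expand $\nabla^2f_n$ about $\theta_0$ to degree $s-3$. The remainder satisfies a bound of the form (5) by Assumption 2. By (3), the Taylor polynomial is therefore at most $e^{C\sqrt n}$ on a fixed ball. Norms on polynomials of fixed degree are equivalent, so its coefficients obey a bound of the same form. This gives (5).

### A.2 Proof of Proposition 1

(a) Let $\zeta_i=\nabla^s\ell_i$, and let $\|\cdot\|_\infty$ be the supremum over $\theta$. Since $\zeta_n=n\nabla^sf_n-(n-1)\nabla^sf_{n-1}$ has the law of $\zeta_1$, we have $\Pr(\|\zeta_1\|_\infty\le2\ell n)\to1$. Thus $\|\zeta_1\|_\infty<\infty$ almost surely, and then also $\|\zeta_0\|_\infty<\infty$.

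Let $(\zeta_i')_{i\ge1}$ be an independent copy of $(\zeta_i)_{i\ge1}$. Lévy's inequality for independent symmetric vectors (Ledoux and Talagrand, 1991, Proposition 2.3) gives
$$\Pr\Big(\max_{1\le i\le n}\|\zeta_i-\zeta_i'\|_\infty>2\ell n\Big)\le2\Pr\Big(\Big\|\sum_{i=1}^n(\zeta_i-\zeta_i')\Big\|_\infty>2\ell n\Big)\to0 .$$
By independence, $n\Pr(\|\zeta_1-\zeta_1'\|_\infty>2\ell n)\to0$. Moreover,
$$\Pr(\|\zeta_1\|_\infty>3\ell n)\,\Pr(\|\zeta_1'\|_\infty\le\ell n)\le\Pr(\|\zeta_1-\zeta_1'\|_\infty>2\ell n).$$
A union bound shows that whp $\max_{0\le i\le n}\|\zeta_i\|_\infty\le3\ell n\le e^{\sqrt n}$.

(b) The conditions of Xu and Campbell include correct specification, positivity and $C^2$ smoothness, a square-integrable local Lipschitz envelope, an integrable local Hessian envelope, and $H\succ0$. The score has mean zero because $\theta_0$ minimizes $\mathbb E\{\ell_1(\theta)-\ell_1(\theta_0)\}$, and the Lipschitz envelope permits differentiation. This gives Assumptions 1.1 and 1.2. Their smoothness assumption is the hypothesis of (a) with $s=2$.

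Assumption 1.3 follows by the argument of Schwartz (1965). Choose a block length at which the test has both error probabilities at most $1/4$. Average it over disjoint blocks, and reject when the average exceeds $1/2$. By Hoeffding's inequality, the resulting tests $\phi_n$ have both errors at most $e^{-3cn}$ for some $c>0$ and all large $n$. With $R_n(\theta)=\prod_ip_\theta(X_i)/p_{\theta_0}(X_i)$, Fubini's theorem gives
$$\mathbb E\Big[(1-\phi_n)\int_{\|\theta-\theta_0\|\ge\delta}R_n\pi_0\Big]\le e^{-3cn}.$$
So whp the integral is at most $e^{-2cn}$, and the posterior is proper. By (4) with $r$ small, whp $\int R_n\pi_0\ge e^{-cn}$. Dividing proves the claim. ∎

### A.3 Proof of Lemma 1

*The search.* Write $m=m_0$, fix $\delta>0$, and take $c$ from Assumption 1.3. By (5), whp $\|\nabla^2f_m\|\le A:=\exp\{C\sqrt m\log^2n\}=e^{o(m)}$ within distance one of every search point $x$.

Put $\varrho=(mA)^{-1/2}$. The linear Taylor term of $f_m$ at $x$ averages to zero on $B(x,\varrho)$, so Jensen's inequality gives
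$$\Pi_m(B(x,\varrho))\ge e^{-1/2}\operatorname{vol}(B(x,\varrho))\,\pi_m(x).$$
Thus whp $\pi_m(x)\le e^{-cm+o(m)}$ at every search point with $\operatorname{dist}(x,\Theta_0)\ge2\delta$.

By (4), we can fix a small $r$ such that whp $f_m$ oscillates by at most $c/2$ on $B(\theta_0,r)$. The posterior mass of this ball tends to $1/|\Theta_0|$. Hence whp $\pi_m\ge C^{-1}e^{-cm/2}$ throughout it. The ball contains a search point for large $n$, so whp $\operatorname{dist}(\theta^{(0)},\Theta_0)<2\delta$.

Therefore $\theta^{(0)}\to\theta_0$ in probability. Each second difference in $\hat H$ is an average of the corresponding entry of $\nabla^2f_m$ within distance $2/n$ of $\theta^{(0)}$. So (3) gives $\hat H\to H$.

*The refinement.* Let $\varepsilon_t=\|\theta^{(t)}-\theta_0\|$ and $b_t=\|\nabla f_{m_t}(\theta_0)\|+1/n$. Take $\eta$ in (3) small enough that whp $\|I-\hat H^{-1}H'\|\le1/4$ whenever $\|H'-H\|\le\eta$. On $B(\theta_0,r/2)$ we have $Df_{m_t}=\nabla f_{m_t}+O(1/n)$. As long as $\theta^{(t-1)}$ lies in this ball, the mean value formula gives
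$$\varepsilon_t\le\tfrac14\varepsilon_{t-1}+Cb_t .$$

Now $\mathbb Eb_t\le C2^{(T-t)/2}n^{-1/2}$, so $\sum_tb_t=O_P(n^{-1/4})$. By induction, whp all iterates stay in the ball. Unrolling the recursion and using $4^{-T}\le4/n$ shows that $\varepsilon_{T-1}$ and $\varepsilon_T$ are $O_P(n^{-1/2})$.

The last step uses $m_T=n$. If $H'$ is the average of $\nabla^2f_n$ along that step, then
$$\nabla f_n(\hat\theta)=(I-H'\hat H^{-1})\nabla f_n(\theta^{(T-1)})+O_P(1/n).$$
The first factor is $o_P(1)$ by (3), and the second is $O_P(n^{-1/2})$. ∎

### A.4 Proof of Lemma 2

Fix $\eta>0$, take $r$ from (3), and write $\theta=\hat\theta+z/\sqrt n$. Whp $\|\hat\theta-\theta_0\|\le r/2$.

If $\|z\|\le r\sqrt n/2$, then $\theta\in B(\theta_0,r)$. So the bound in (b) holds, and $\|\nabla^2V(z)-H\|\le\eta$.

If $\|z\|>r\sqrt n/2$, then $\sqrt n(1+\|\theta\|^2)\le C_r\|z\|^2/\sqrt n$. For large $n$, Assumption 2 gives the bound in (b), and (5) gives $\|\nabla^2V(z)-H\|\le\eta e^{b\|z\|^2/2}$.

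The last inequality thus holds for all $z$. Since $V(0)=0$ and $\nabla V(0)=o_P(1)$ by Lemma 1,
$$|V(z)-V_\infty(z)|\le o_P(1)\|z\|+\eta\|z\|^2e^{b\|z\|^2/2}.$$
As $\eta$ was arbitrary, (a) follows. ∎

### A.5 Proof of Lemma 3

Choose $b>0$ such that every derivative of $q_\lambda(z)$ in $(\lambda,z)$ is $O(e^{-2b\|z\|^2})$, uniformly for $\lambda$ in a neighbourhood of $K$. Differentiating under the integral and using Lemma 2(a) gives the $C^3$ convergence. Hence whp $\Phi$ is strongly convex on $K$, with an interior minimizer.

It remains to prove global optimality. By the subsequence criterion for convergence in probability, we may assume that the convergences above hold almost surely and that the high-probability events used below hold eventually. Fix such a data sequence.

Let $N_0=|\Theta_0|$ and $Q_n^0=\mathcal N(\hat\theta,H^{-1}/n)$. Choose $\delta$ such that (3) holds on $B=B(\theta_0,\delta)$ with $\eta=\kappa/2$, and such that the $\delta$-balls about the points of $\Theta_0$ have disjoint projections onto some line.

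*The value at $Q_n^0$.* On $B_n=\sqrt n(B-\hat\theta)$ we eventually have $V(z)\ge\kappa\|z\|^2/4-\|z\|$. By dominated convergence, $e^{-V}1_{B_n}\to e^{-V_\infty}$ in $L^1$. Thus $\Pi_n(\cdot\mid B)$ is within $o(1)$ of $Q_n^0$ in total variation. Symmetry and Assumption 1.3 give $\Pi_n(B)\to1/N_0$, so
$$\mathrm{KL}(Q_n^0\|\Pi_n)=\int(V-V_\infty)q_{\lambda_\infty}+\log\frac{\int e^{-V}}{\int e^{-V_\infty}}\to\log N_0 .$$

*Competitors.* Let $Q_n$ be any Gaussians with $\mathrm{KL}(Q_n\|\Pi_n)\le\mathrm{KL}(Q_n^0\|\Pi_n)$. For every set $E$,
$$Q_n(E)\log\{1/\Pi_n(E)\}\le\mathrm{KL}(Q_n\|\Pi_n)+\log2 .$$
So $Q_n$ gives mass tending to one to the union of the $\delta$-balls. Its projection onto the chosen line is a Gaussian whose mass on a finite union of disjoint compact intervals tends to one. The projected variance must therefore tend to zero, and a single ball carries mass tending to one. After applying an element of $\mathcal G$, which preserves the divergence, we may take that ball to be $B$.

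The chain rule for relative entropy now gives
$$\mathrm{KL}(Q_n\|\Pi_n)\ge\log N_0-o(1)+Q_n(B)\,\mathrm{KL}\big(Q_n(\cdot\mid B)\,\|\,\Pi_n(\cdot\mid B)\big).$$
The last divergence therefore tends to zero. By Pinsker's inequality, $Q_n$ is within $o(1)$ of $Q_n^0$ in total variation. Its rescaled parameters then converge to $\lambda_\infty$.

The sequence $Q_n$ was arbitrary. So eventually every Gaussian at least as good as $Q_n^0$ has a $\mathcal G$-image with parameter in $K$. This proves the claim. ∎

### A.6 Proof of Lemma 4

Take $b$ as in A.5, work on the event of Lemma 2(b), and set $\epsilon_i=n^{-s/2}(1+S_i)$. Let $r_i$ be $v_i$ minus its Taylor polynomial of degree $s-1$ at zero. Then
$$|\partial^\alpha r_i(z)|\le C\epsilon_i(1+\|z\|)^se^{b\|z\|^2},\qquad|\alpha|\le s .$$
Interpolation reproduces the Taylor polynomial, so $v_i-h_i=r_i-\mathcal Ir_i$. The coefficients of $\mathcal Ir_i$ are at most $C\epsilon_i$. Hence $v_i-h_i$ satisfies the same bound as $r_i$.

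Fix $\lambda\in K$ and a multi-index $\gamma$, and let $g_i=(v_i-h_i)\partial_\lambda^\gamma q_\lambda$. Its $z$-derivatives up to order $s$ are at most $C\epsilon_ie^{-b\|z\|^2/2}$. Since $1/\{t_a(1-t_a)\}\le4e^{|z_a(t)|}$, the chain rule gives
$$\sup_t\|\nabla^s\tilde g_i(t)\|\le C\epsilon_i\sup_ze^{(d+s)\|z\|-b\|z\|^2/2}\le C\epsilon_i .$$
Taylor's theorem and polynomial reproduction then give $|\tilde g_i-\mathcal I_Q\tilde g_i|\le C\epsilon_iM^{-s}$ on each cube $Q$.

Consequently
$$\partial^\gamma(\hat\Phi_M-\Phi)(\lambda)=\sum_{i=0}^n\Big\{\mathcal A_{M,i}(g_i)-\int g_i\Big\}$$
is a sum of independent centred variables indexed by $(i,Q)$, each bounded by $C\epsilon_iM^{-d-s}$. Its second moment is at most
$$CM^{-d-2s}\sum_{i=0}^n\epsilon_i^2\le C\bar S_nn^{1-s}M^{-d-2s},$$
uniformly in $\lambda\in K$.

With $p=\dim\Lambda$, Sobolev embedding on the ball $K$ gives $\|F\|_{C^3(K)}^2\le C\sum_{|\gamma|\le3+p}\int_K|\partial^\gamma F|^2$. Apply this to $F=\hat\Phi_M-\Phi$ and take expectations. ∎

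### A.7 Proofs of Theorem 1 and Corollary 1

Fix a small $\eta>0$ depending only on $H$. Work on the high-probability event where the conclusions of Lemmas 3 and 4 hold, $\|\Phi-\Phi_\infty\|_{C^3(K)}\le\eta$, and $\|\lambda^0-\lambda_\infty\|\le\eta$. For small $\eta$, the safeguard ball of Algorithm 2 lies in $K$, so $\hat\lambda_M\in K$ always. Put $W=\|\hat\Phi_M-\Phi\|_{C^3(K)}$.

Suppose first that $W\le\eta$. Then $\hat\Phi_M$ is $\kappa/2$-strongly convex on $K$, with bounded third derivative. Its minimizer $\tilde\lambda$ on $K$ is within $8\eta/\kappa$ of $\lambda_\infty$, and hence interior. Since $\nabla\Phi(\lambda^\star)=0$,
$$\|\tilde\lambda-\lambda^\star\|\le(2/\kappa)\|\nabla\hat\Phi_M(\lambda^\star)\|\le2W/\kappa .$$

Newton steps from points of $K$ satisfy $\|\lambda^{t+1}-\tilde\lambda\|\le C'\|\lambda^t-\tilde\lambda\|^2$, where $C'\ge1$ depends only on $H$. For small $\eta$, we have $C'\|\lambda^0-\tilde\lambda\|\le1/2$. The iterates then stay within $C\eta$ of $\lambda^0$, the safeguard is not triggered, and $\|\lambda^t-\tilde\lambda\|\le2^{-2^t}$. With the prescribed number of steps,
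$$\|\hat\lambda_M-\lambda^\star\|\le CW+(nM)^{-d-s}.$$
If instead $W>\eta$, the same inequality holds because $\|\hat\lambda_M-\lambda^\star\|\le\operatorname{diam}K\le CW$.

Lemma 4 now gives $\mathbb E_n\|\hat\lambda_M-\lambda^\star\|^2\le C\bar S_nn^{1-s}M^{-d-2s}$. By Lemma 3, $\|\hat\lambda_M-\lambda^\star\|^2$ bounds the error of the output. The excess objective is $\Phi(\hat\lambda_M)-\Phi(\lambda^\star)\le C\|\hat\lambda_M-\lambda^\star\|^2$.

The work before the first round costs a bounded number of passes, and round $M$ costs $(J+1)M^d$ passes. So for $k\ge k_0(d,s)$, the last completed round has $M^d\ge ck$. This proves the bound in Theorem 1. If $\mathbb ES_1^2<\infty$, then $\bar S_n$ is whp bounded by a constant.

For Corollary 1, apply Proposition 1(b). Since $\mathbb ES_1<\infty$ when $s=2$,
$$\frac{\bar S_n}n\le\frac1n+\frac{\max_{1\le i\le n}S_i}{n}\cdot\frac1n\sum_{i=1}^nS_i\to0$$
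almost surely. Take $\xi_n=C\bar S_n/n$. The remaining claims follow from Markov's inequality. ∎

### A.8 Proofs of Theorems 2 and 3(a)

We treat Theorem 2 (case I) and Theorem 3(a) (case II) together. Constants in this subsection depend only on $d$ and $s$.

*The models.* The prior is $\mathcal N(0,I)$, and an observation is $X=(w,y,u)$. Under the model, $w$ is uniform on $[0,1)$. Given $w$, the variables $y\sim\mathcal N(\theta,I)$ and $u\sim\mathcal N(g_w(\theta),1)$ are independent. Thus, up to a constant,
$$\ell_i(\theta)=\tfrac12\|y_i-\theta\|^2+\tfrac12\{u_i-g_{w_i}(\theta)\}^2 .$$
The functions $g_w\in C^s$ will have all derivatives of orders $0,\dots,s$ bounded by $1/10$ and vanishing at $\theta_0=0$.

The actual data have independent coordinates, with $w$ uniform and $y\sim\mathcal N(0,I)$. In case I, $u\sim\mathcal N(0,1)$, so the model is well specified. In case II, $u\sim\mathcal N(-2,1)$. In both cases the law of the data does not depend on $g$.

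If $n\ge10$ and $n^{-1}\sum_i|u_i|\le3$, then
$$\nabla^2f_n=(1+n^{-1})I+\frac1n\sum_{i=1}^n\big\{\nabla g_{w_i}\nabla g_{w_i}^T+(g_{w_i}-u_i)\nabla^2g_{w_i}\big\}$$
lies between $\frac12I$ and $\frac32I$. Together with $\nabla f_n(0)=-\bar y\to0$, this gives Assumption 1.3. The other conditions follow from $\nabla\ell_1(0)=-y_1$, $H=I$, and $\|\nabla^l\ell_i\|\le C(1+|u_i|)$ for $2\le l\le s$. The models are therefore benign. In case I they are also identifiable with continuous Fisher information, and $\bar y$ provides uniformly consistent tests.

Let $F_n$ be the event that $\sqrt n\|\bar y\|\le b_0$, that $n^{-1}\sum_i|u_i|\le3$, and that:

* in case I, the integers $\lfloor n^3w_i\rfloor$ are distinct and at least $n/10$ of the $u_i$ are at most $-1$;
* in case II, $\bar u\le-1$.

Choose $b_0$ and $n_0\ge10$ such that $\Pr(F_n)\ge0.9$ for all $n\ge n_0$.

*Reduction to an integral.* Use the coordinates $z=\sqrt n\theta$ and $\nu=\sqrt n\mu$. Put $V(z)=nf_n(z/\sqrt n)-nf_n(0)$, and define $\Phi$ from this $V$. On $F_n$,
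$$\tfrac14\|z\|^2-b_0\|z\|\le V(z)\le\tfrac34\|z\|^2+b_0\|z\| .$$
So $\Phi(\lambda)\ge-\log\det L+\frac14\|\lambda\|^2-b_0\|\lambda\|$ and $\Phi(0,I)\le C$. The unique minimizer $\lambda^\star$ therefore lies in a fixed compact subset of $\Lambda$. Let $K_1$ be the closed $\rho_1$-neighbourhood of that set, with $\rho_1>0$ small enough that $K_1\subset\Lambda$. Define
$$\Gamma(\lambda)=e_1^TLL^T\nabla_\nu\Phi(\lambda)=\int V(z)(z_1-\nu_1)q_\lambda(z)\,dz .$$
This function vanishes at $\lambda^\star$ and has gradient bounded by $C$ on $K_1$. Writing $\hat\lambda$ for the rescaled output, we obtain
$$\Delta_{k,n}\le\rho_1^2\quad\Longrightarrow\quad\hat\lambda\in K_1\ \text{ and }\ \Gamma(\hat\lambda)^2\le C\Delta_{k,n}.\tag{6}$$

*Random bumps.* Fix a closed unit cube $Q\not\ni0$ on which $z_1-\nu_1\ge1$ for all $\lambda\in K_1$. Fix a nonzero $\beta\ge0$ in $C_c^\infty((0,1)^d)$ whose derivatives of orders $0,\dots,s$ are bounded by $1/10$.

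Let $(n_j,\bar k_j)_{j\ge1}$ be any pairs of integers with $n_j\ge n_0$ and $\bar k_j\ge1$. Set $M_j=\lceil(128\bar k_j)^{1/d}\rceil$, and split $Q$ into $M_j^d$ cells with lower corners $a$. Define $g_w=\sum_jg_{j,w}$, where
$$g_{j,w}(\theta)=2^{-j}(M_j\sqrt{n_j})^{-s}\sum_a\sigma_{j,\iota_j(w),a}\,\beta\big(M_j(\sqrt{n_j}\,\theta-a)\big).$$
The $\sigma$'s are independent uniform signs. The index is $\iota_j(w)=\lfloor n_j^3w\rfloor$ in case I and $\iota_j(w)=0$ in case II. Each $g_{j,w}$ vanishes near zero and has derivatives up to order $s$ bounded by $2^{-j}/10$. So $g_w$ has the required properties for every choice of signs.

*One level.* Fix $j$ and write $(n,k,M)=(n_j,\bar k_j,M_j)$. Condition on data in $F_n$, on the algorithm's random seed, and on the signs at all other levels. The bumps at level $j$ have disjoint supports, and each sign has square one. Hence $V$, and so $\Gamma(\lambda)$, is affine in the level-$j$ signs.

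Let $\bar g_i=g_{w_i}-g_{j,w_i}$. Observation $i$ contributes to the coefficient of its sign in cell $a$ the amount
$$2^{-j}(M\sqrt n)^{-s}\int\beta(M(z-a))\,\{\bar g_i(z/\sqrt n)-u_i\}\,(z_1-\nu_1)\,q_\lambda(z)\,dz .$$
For $\lambda\in K_1$, the density $q_\lambda$ is bounded below on $Q$. The answer to an evaluation depends on at most one level-$j$ sign, which we reveal to the algorithm.

* In case I, distinct observations have distinct signs. At least $nM^d/10$ signs have coefficient at least $\gamma:=c2^{-j}n^{-s/2}M^{-s-d}$. After $nk$ evaluations, $N\ge nM^d/20$ of these remain unrevealed.
* In case II, all observations share the signs and the function $\bar g_i$. Since $\bar u\le-1$, all $M^d$ signs have coefficient at least $\gamma:=c2^{-j}n^{1-s/2}M^{-s-d}$. A full-batch pass reveals at most one, so $N\ge M^d/2$ remain unrevealed.

In both cases $N\ge64$. Condition further on the transcript and on all signs except these $N$. Then $\hat\lambda$ is fixed, and the $N$ signs are still independent and uniform.

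Erdős (1945) showed that a sum of $N$ independent signs with coefficients at least $\gamma$ falls in any given open interval of length $2\gamma$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$. Hence, if $\hat\lambda\in K_1$,
$$\Pr\big(|\Gamma(\hat\lambda)|\le\gamma\sqrt N/8\big)\le(\sqrt N/8+1)N^{-1/2}\le\tfrac14 .$$
Combine this with (6) and $\Pr(F_n)\ge0.9$. With $\tau=1$ in case I and $\tau=2$ in case II, we get
$$\Pr\big(\Delta_{\bar k_j,n_j}\ge c_0\,4^{-j}\,n_j^{\tau-s}\,\bar k_j^{-1-2s/d}\big)\ge\tfrac23\qquad\text{for every }j.\tag{7}$$
Here the probability includes the signs, and $c_0\in(0,\rho_1^2)$ does not depend on the chosen pairs.

*Theorems 2(a) and 3(a).* Choose increasing $n_j$ with $\delta_{n_j}\le c_04^{-j}$, and let $\bar k_j=k_{n_j}$. Apply the reverse Fatou lemma to the conditional probabilities in (7) given the signs. It yields a choice of signs for which their limit superior is at least $1/2$.

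*Theorem 2(b).* Let $(n_j)$ take each value $n\ge n_0$ infinitely often. Choose increasing $\bar k_j$ such that the threshold in (7) is at least $jt_{\bar k_j}$.

Fix $n\ge n_0$. If the signs and data are such that $\Delta_{k,n}=O_{\mathbb P_n}(t_k)$, then $\mathbb P_n(\Delta_{\bar k_j,n}\ge jt_{\bar k_j})\to0$ along $\{j:n_j=n\}$. By (7) and the reverse Fatou lemma, this convergence fails with probability at least $2/3$ over the signs and data. A second application of that lemma, now in $n$, gives signs for which the failure probability over the data has limit superior at least $1/2$. For that model, Definition 1 does not hold. ∎

### A.9 Proof of Theorem 3(b)

*The models.* Let $\chi$ be smooth, equal to one on $B(0,1/2)$, and supported in the open unit ball. Take $r_1>0$ small and $r_{j+1}=r_j^{s+2}$. Let $\omega_j$ be independent and uniform on $[-1,1]$, and define
$$a_1=0,\qquad a_{j+1}=a_j+r_j^{s+1}\omega_je_1,\qquad g(\theta)=-\sum_{j\ge1}r_j^{s+1}\omega_j\,\chi\Big(\frac{\theta-a_j}{r_j}\Big).$$
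For small $r_1$, all derivatives of $g$ up to order $s$ are bounded by $1/10$, and $\sum_jr_j\le1/4$. The balls $B_j=B(a_j,r_j)$ are nested, and $\theta_0=\lim_ja_j$ satisfies $\|\theta_0-a_j\|\le r_j/2$ for every $j$.

Put $\psi(\theta)=\theta+g(\theta)e_1$. Every cutoff equals one at $\theta_0$, so $\psi(\theta_0)=0$. Take the model $\mathcal N(\psi(\theta),I)$ with prior $\mathcal N(0,I)$ and true parameter $\theta_0$. The data are standard normal for every $\omega$.

With $\psi'$ the Jacobian of $\psi$,
$$\nabla^2f_n=\psi'^T\psi'+(\psi_1-\bar X_1)\nabla^2g+n^{-1}I .$$
Since $g$ is supported in the unit ball, this lies whp between $\frac12I$ and $\frac32I$. As in A.8, the model is benign and identifiable, has continuous Fisher information, and admits uniformly consistent tests based on $\bar X$.

*Each pass uncovers at most one level.* Let $k=k_n$, and regard the output mean as query point number $k+1$. Suppose that query $i$ lies outside $B_{i+1}$ for all $i<j$. The first $j-1$ answers are then unchanged if $g$ is truncated to its first $j-1$ terms. So query $j$ equals the $j$th query of the run on the truncated function.

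That query depends only on the data, the seed and $\omega_1,\dots,\omega_{j-1}$. Given these, $a_{j+1}$ is uniform on a segment of length $2r_j^{s+1}$. The query therefore lies in $B_{j+1}$ with probability at most $r_{j+1}/r_j^{s+1}=r_j$.

By a union bound, with probability at least $3/4$ the output mean lies outside $B_{k+2}$. Since $(s+2)^k\le\sqrt{\log n}$, on this event
$$\|\mu_{k,n}-\theta_0\|\ge\tfrac12r_{k+2}=\tfrac12r_1^{(s+2)^{k+1}}\ge e^{-C\sqrt{\log n}} .$$
By the reverse Fatou lemma, there is a fixed $\omega$ for which the probability of this event has limit superior at least $1/2$. For that model, Lemmas 1 and 3 give $\mu^\star=\theta_0+O_P(n^{-1/2})$. Hence, on the same event and outside a set of vanishing probability, $\Delta_{k,n}\ge n^{1-o(1)}\ge\sqrt n$. ∎
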